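# Driven Cavities with Navier Slip at Large Reynolds Numbers: Uniqueness and Global Convergence of the Picard Iteration under a Sign Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady Navier-Stokes equations in a smooth, simply connected plane cavity driven through a Navier slip condition. We solve them by an iteration whose step consists of one Poisson problem and one scalar convection-diffusion problem. Under an explicit sign condition on the boundary data, and for every sufficiently small viscosity $\nu$, the solution is unique and the iteration converges to it from every bounded initial vorticity. The contraction number stays below one uniformly in $\nu$. The condition holds for every smooth positive prescribed wall vorticity. In that case the contraction number is $O(\nu^{1/4})$, and the exponent is sharp. Without the sign condition, but for data with a nonzero weighted mean, a relaxed iteration converges from an explicit initial guess, for slip lengths down to a large multiple of $\sqrt\nu$. The analysis concerns the continuous problem and does not cover no-slip walls.

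**AMS subject classifications:** 76D05, 76D03, 65J15, 35B25

**Key words:** Steady Navier-Stokes equations, large Reynolds number, uniqueness, Picard iteration, convergence rate analysis.

## 1 Introduction

We ask whether the following driven cavity problem has a unique solution at small viscosity, and whether that solution can be computed without solving saddle-point systems.

**Problem P.** Find $(u,p)$, smooth on $\overline\Omega$ and with $\int_\Omega p=0$, such that
$$
\begin{cases}
-\nu\Delta u+(u\cdot\nabla)u+\nabla p=0,\quad \operatorname{div}u=0&\text{in }\Omega,\\
u\cdot\mathbf n=0,\quad \tau\cdot(\nabla u+\nabla u^T)\mathbf n+\alpha\,u\cdot\tau=b&\text{on }\Gamma.
\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^2$ is bounded and simply connected. Its boundary $\Gamma$ is smooth, with outward normal $\mathbf n$, counterclockwise tangent $\tau$ and curvature $\kappa$. The functions $\alpha$ and $b$ are smooth. A wall with speed $g$ and slip length $1/\alpha$ corresponds to $b=\alpha g$. The choice $\alpha=2\kappa$ prescribes the wall vorticity to be $b$.

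Du and Huang [5], building on [2, 18], treat an abstract class of problems of this type. They prove uniqueness, and geometric convergence of a generalized Arrow-Hurwicz method, under a small data condition $\Lambda<1$. For (1.1), $\Lambda$ is proportional to $1/\nu$. The condition therefore excludes the high Reynolds numbers at which their stabilized algorithms and cavity computations are aimed. Later analyses of Arrow-Hurwicz, Picard and splitting iterations also use small data [6, 9, 15, 17]. The method of [8] avoids this assumption, but requires observations of the unknown solution.

At large Reynolds numbers, uniqueness is known for special flows such as Marchioro's [13]. In a cavity, the Prandtl-Batchelor theory [1] predicts a core of constant vorticity. The associated boundary layers were constructed in [4, 12]. Navier-Stokes solutions of this form were constructed in [7], for a no-slip disk with nearly constant wall speed. Sufficiently strong inviscid limits were classified in [11]. We know of no published result that gives uniqueness among all solutions, or convergence of the plain Picard iteration from all initial guesses, for an open set of data in a general cavity as $\nu\to0$.

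To describe our results, let $-\Delta T=1$ in $\Omega$ with $T=0$ on $\Gamma$, and put $q=-\partial_{\mathbf n}T$. Then $q>0$ and $\int_\Gamma q=|\Omega|$. Define
$$
\beta=\alpha-2\kappa,\qquad A=1+\frac1{|\Omega|}\int_\Gamma\beta q^2,\qquad c_*=\frac1{A|\Omega|}\int_\Gamma bq. \tag{1.2}
$$
Our hypotheses will always imply $A>0$. The *sign condition* requires that, for some numbers $0<m\le M$,
$$
\sigma:=\max_\Gamma|\beta|q<1,\qquad m\le b-t\beta q\le M\ \text{ on }\Gamma\ \text{ for all }t\in[m,M]. \tag{1.3}
$$
If $\beta\le0$ and $\sigma<1$, it holds for every $b>0$, with $m=\min b$ and $M=\max b/(1-\sigma)$. For a given $b>0$, it also holds for all small $\beta$ of either sign.

Our main result is Theorem 4.1. Under (1.3) and for all small $\nu$, problem P has exactly one solution. The Picard iteration in vorticity form converges to it from every bounded initial vorticity, with contraction number $|1-A|+O(\nu^{1/4})$.

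Theorem 3.1 drops the sign condition and assumes $c_*>0$. (A reflection reduces $c_*<0$ to this case.) It does not assert uniqueness. It shows that, after relaxing the mean vorticity, the iteration started from $c_*$ converges when $A\sqrt\nu$ is small, with contraction number $O((A\sqrt\nu)^{1/2})$.

In both proofs, strong convection is the source of the contraction. It flattens the vorticity outside a wall layer of width $\sqrt\nu$, and such a thin layer induces little velocity. The core value therefore acts strongly on the layer, while the layer acts only weakly on itself and on the core.

Section 2 presents the method and the linear estimates. Section 3 contains the convergence rate analysis, and Section 4 proves uniqueness and global convergence. Applications and the sharpness of the rate are discussed in Section 5.

## 2 The iterative method and some basic estimates

### 2.1 The iterative method

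Write $u=\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi)$ and $\omega=\partial_1u_2-\partial_2u_1$. When $u\cdot\mathbf n=0$, we have $\tau\cdot(\nabla u+\nabla u^T)\mathbf n=\omega-2\kappa\,u\cdot\tau$ (cf. [3]). Hence problem P is equivalent to
$$
-\Delta\psi=\omega,\quad L_\psi\omega=0\ \text{ in }\Omega,\qquad \psi=0,\quad\omega=b+\beta\partial_{\mathbf n}\psi\ \text{ on }\Gamma, \tag{2.1}
$$
where $L_\psi w=-\nu\Delta w+\operatorname{curl}\psi\cdot\nabla w$. We denote the mean of $w$ over $\Omega$ by $\langle w\rangle$.

**Algorithm 1.** Choose $\rho>0$ and $\omega^0$ in $L^\infty(\Omega)$ or $H^1(\Omega)$. For $n=0,1,\dots$:

- Step 1. Solve $-\Delta\psi^n=\omega^n$ with $\psi^n|_\Gamma=0$, and put $u^n=\operatorname{curl}\psi^n$.
- Step 2. Solve $L_{\psi^n}\theta^n=0$ with $\theta^n|_\Gamma=b+\beta\partial_{\mathbf n}\psi^n$.
- Step 3. Put $\omega^{n+1}=\theta^n+(1-\rho)\langle\omega^n-\theta^n\rangle$.

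For $\rho=1$ this is the classical Picard iteration in vorticity form. Step 2 is what the momentum step of [5, Algorithm 1] becomes when its relaxation parameter is one and it is applied to the vorticity equation, which has no multiplier.

Since $\psi^n\in W^{2,p}$ for all finite $p$, Step 2 has a unique solution in $H^1$, and this solution obeys the maximum principle. We refer to [10] for this and the other standard elliptic estimates used below.

Write $\omega^{n+1}=S(\omega^n)$. If $S(\omega)=\omega$, then taking means gives $\langle\omega-\theta\rangle=0$. Thus $\theta=\omega$, and $\omega$ is smooth by elliptic regularity. So the fixed points of $S$ are exactly the solutions of (2.1).

### 2.2 Reduction to the disk

Let $\Phi$ map the unit disk $\mathbb D$ conformally onto $\Omega$. It is smooth on $\overline{\mathbb D}$, and $\Phi'\ne0$ there [16]. We pull all functions back by $\Phi$ and use polar coordinates $(r,s)$, with $s\in\mathbb T=\mathbb R/2\pi\mathbb Z$.

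The equation $L_\psi\theta=0$ is unchanged. Step 1 becomes $-\Delta\psi=J\omega$ with $J=|\Phi'|^2$. The boundary value in Step 2 becomes $b+\tilde\beta\psi_r$ with $\tilde\beta=\beta/|\Phi'|$. With $a(s)=-T_r(1,s)>0$ and $dl$ the arc length on $\Gamma$,
$$
a\,ds=q\,dl,\qquad \tilde\beta a=\beta q,\qquad \langle w\rangle=|\Omega|^{-1}\int_{\mathbb D}Jw,\qquad \operatorname{curl}\psi\cdot\nabla w=\frac{\psi_sw_r-\psi_rw_s}{r}.
$$

Let $\|\cdot\|$ be the norm of $L^2(\mathbb D)$. Put $\varepsilon=\sqrt\nu\le\frac12$ and $\eta=1+(1-r)/\varepsilon$. For integers $k$, define
$$
\begin{aligned}
[f]_k&=\varepsilon^{-1/2}\|\eta^kf\|,\\
|w|_*&=\varepsilon[\nabla w]_3+[w_s]_2,\\
N_k(w)&=\varepsilon[\nabla w]_{k+1}+[w_s]_k+\varepsilon^2[\nabla^2w]_k+\|w_s(1,\cdot)\|_{L^2(\mathbb T)},\\
\|h\|_B&=\|h\|_{H^1(\mathbb T)}+\varepsilon^{3/2}\|h\|_{H^{3/2}(\mathbb T)}.
\end{aligned}
$$
The seminorms $|w|_*\le N_2(w)\le N_4(w)$ vanish on constants. They are of order one for a smooth wall layer of unit amplitude and width $\varepsilon$. Constants $C$ never depend on $\nu$. They may depend on $\Omega$, on $k$, and on the bounds named in each statement.

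Let $w_0$ be the average of $w$ over $\{r<\frac12\}$. For $k\ge0$ we have the Hardy inequalities
$$
[w-w_0]_k\le C\varepsilon[\nabla w]_{k+1}\quad(w\in H^1),\qquad [v]_{-k-1}\le C\varepsilon[\nabla v]_{-k}\quad(v\in H^1_0). \tag{2.2}
$$
Both follow by integrating the relevant power of $\varepsilon+1-r$ by parts along rays, and using the Poincaré and trace inequalities near the center.

If $\psi\in C^{1,\vartheta}(\overline{\mathbb D})$ vanishes on $\partial\mathbb D$, then comparing $\operatorname{curl}\psi$ at $(r,s)$ and at $(1,s)$ gives
$$
|\operatorname{curl}\psi\cdot\nabla w+\psi_r(1,s)w_s|\le C\|\psi\|_{C^{1,\vartheta}}\,\varepsilon^{\vartheta}\eta\,|\nabla w|,\qquad 0<\vartheta\le1. \tag{2.3}
$$
In particular,
$$
[\operatorname{curl}T\cdot\nabla w-aw_s]_k\le C\varepsilon[\nabla w]_{k+1},\qquad[\operatorname{curl}T\cdot\nabla w]_k\le CN_k(w). \tag{2.4}
$$

### 2.3 Some basic estimates

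We first show that a vorticity layer has only a small effect through Step 1.

**Lemma 2.1.** *Let $\omega\in H^1$, $c=\langle\omega\rangle$ and $R=|\omega|_*$. Let $\psi\in H_0^1$ solve $-\Delta\psi=J\omega$. Then*
$$
\|\omega-c\|\le C\varepsilon^{1/2}R,\qquad\|\nabla(\psi-cT)\|_{L^\infty}+\|\psi_r(1,\cdot)+ca\|_B\le C\varepsilon R. \tag{2.5}
$$
*Moreover, for $w\in H^2$ and $k\ge0$,*
$$
[\operatorname{curl}(\psi-cT)\cdot\nabla w]_k\le C\varepsilon R\,N_k(w). \tag{2.6}
$$

**Proof.** By (2.2), $[\omega-\omega_0]_2\le CR$. Since $\|\eta^{-2}\|\le C\varepsilon^{1/2}$, this gives $|c-\omega_0|\le C\varepsilon R$ and the first bound in (2.5).

Write $\psi-cT=\varphi+(\omega_0-c)T$, where $-\Delta\varphi=f:=J(\omega-\omega_0)$. By (2.4), the multiple of $T$ satisfies all the required bounds, so it remains to treat $\varphi$. We have
$$
[f]_2+[f_s]_2\le CR,\qquad \|\nabla f\|_{L^2(r<1/2)}+\int_0^1\|f(t,\cdot)\|_{H^1(\mathbb T)}\,t\,dt\le C\varepsilon R. \tag{2.7}
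$$

The Fourier coefficients in $s$ satisfy $\varphi_j(r)=\int_0^1g_j(r,t)f_j(t)\,t\,dt$, where
$$
g_0=-\log\max(r,t),\qquad g_j=\frac1{2|j|}\left[\Big(\frac{\min(r,t)}{\max(r,t)}\Big)^{|j|}-(rt)^{|j|}\right]\quad(j\ne0).
$$
For $r\ge\frac12$ we have $|\partial_rg_j|+|j|g_j\le3$. Also $\sum_j|f_j(t)|\le C\|f(t,\cdot)\|_{H^1(\mathbb T)}$. Hence $|\nabla\varphi|\le C\varepsilon R$ for $r\ge\frac12$. The equation $-\Delta\nabla\varphi=\nabla f$, the maximum principle and (2.7) extend this bound to $r<\frac12$.

On the boundary, $\varphi_j'(1)=-\int_0^1t^{|j|+1}f_j\,dt$. By (2.7), $\varphi_r(1,\cdot)$ is bounded by $C\varepsilon R$ in $H^1(\mathbb T)$. By the Cauchy-Schwarz inequality, it is bounded by $C(\|f\|+\|f_s\|)\le C\varepsilon^{1/2}R$ in $H^{3/2}(\mathbb T)$. This proves (2.5).

For (2.6) we need two mixed-norm estimates. First, $-\Delta\varphi_s=f_s$ with zero boundary values. For fixed radii $r$ and $t$, the Green function of the disk is a positive, symmetric decreasing function of the angle difference. Its angular integral is $g_0(r,t)\le\log(1/t)$. With $\mathcal M$ the Hardy-Littlewood maximal operator on $\mathbb T$, it follows that
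$$
\sup_r|\varphi_s(r,s)|\le\int_0^1\log(1/t)\,\mathcal M\big(f_s(t,\cdot)\big)(s)\,t\,dt.
$$
The operator $\mathcal M$ is bounded on $L^2(\mathbb T)$, and $\int_0^1\log^2(1/t)\,\eta(t)^{-4}\,t\,dt\le C\varepsilon^3$. Therefore
$$
\big\|\sup_r|\varphi_s|\big\|_{L^2(\mathbb T)}\le C\varepsilon^2R. \tag{2.8}
$$

Second, let $\xi(r)$ be $\eta^k$ times a fixed smooth cutoff that vanishes for $r<\frac14$ and equals one for $r>\frac12$. Put $E(s)=\int_0^1\xi^2w_r^2\,dr$. By density we may take $w$ smooth, and then
$$
E'(s)=2w_rw_s\big|_{r=1}-2\int_0^1(\xi^2w_r)_r\,w_s\,dr.
$$
The trace inequality gives $\|w_r(1,\cdot)\|_{L^2(\mathbb T)}\le C\varepsilon^{-1}N_k(w)$. Thus $E$ and $E'$ are both bounded in $L^1(\mathbb T)$ by $C\varepsilon^{-1}N_k(w)^2$, and
$$
\sup_sE(s)\le C\varepsilon^{-1}N_k(w)^2. \tag{2.9}
$$

On $r\ge\frac12$, the term $\varphi_sw_r$ contributes at most $C\varepsilon RN_k(w)$ to (2.6), by (2.8) and (2.9). So does $\varphi_rw_s$, because $|\nabla\varphi|\le C\varepsilon R$. On $r<\frac12$ we have $2\varepsilon\eta\ge1$, so the contribution is at most $C\varepsilon R\cdot\varepsilon[\nabla w]_{k+1}$. $\square$

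The next lemma confines gradients to the wall layer. The underlying idea, averaging along closed streamlines, is classical (cf. [1, 14]). We need a version for stream functions that are only $C^1$.

**Lemma 2.2.** *Let $K_1\ge2$. Let $\psi\in C^1(\overline{\mathbb D})$ vanish on $\partial\mathbb D$ and satisfy*
$$
|\nabla\psi|\le K_1\ \text{ in }\mathbb D,\qquad-\psi_r\ge1/K_1\ \text{ for }r\ge1-1/K_1. \tag{2.10}
$$
*If $\varepsilon$ is small in terms of $K_1$, and $w\in H_0^1$ solves $L_\psi w=f\in L^2$, then $\varepsilon[\nabla w]_k\le C[f]_{k+1}$ for every $k\ge0$.*

**Proof.** For $k=0$, test the equation with $w$ and use (2.2). We proceed by induction and let $k\ge1$.

Put $t_0=1/(2K_1^2)$ and assume $\varepsilon<t_0/4$. On the collar $\mathcal C=\{r>1-1/K_1,\ \psi<t_0\}$, the pair $(s,t)$ with $t=\psi$ is a $C^1$ coordinate system onto $\mathbb T\times(0,t_0)$. Its bi-Lipschitz constants depend only on $K_1$. If $D_s$ denotes differentiation at fixed $t$, then
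$$
(\operatorname{curl}\psi\cdot\nabla w)\,dx=D_sw\,ds\,dt .
$$
Let $\bar w(t)$ be the mean of $w$ in $s$, and put $\tilde w=w-\bar w$ on $\mathcal C$. Let $W$ be the primitive of $\tilde w$ in $s$ that has mean zero.

Define $\xi(t)=(t/\varepsilon)^{k-1}$ on $[\varepsilon,t_0/2]$. Extend it linearly to the value zero at $t=0$ and at $t=t_0$, and by zero outside $\mathcal C$. Then $\xi+\varepsilon|\xi'|\le C\eta^{k-1}$.

Test the equation with $\xi^2W$. The convection term equals $-\iint\xi^2\tilde w^2\,ds\,dt$. Poincaré's inequality in $s$ gives $\|\xi W\|\le C\|\xi\tilde w\|$ and $\|\xi\nabla W\|\le C\|\xi\nabla w\|$. Hence
$$
\|\xi\tilde w\|^2\le C\varepsilon^2\|\xi\nabla w\|^2+C\big(\varepsilon^2\|\xi'\nabla w\|+\|\xi f\|\big)\|\xi\tilde w\|,
$$
and so
$$
\|\xi\tilde w\|\le C\varepsilon\|\eta^{k-1}\nabla w\|+C\|\eta^{k-1}f\|. \tag{2.11}
$$

Next, define
$$
\zeta(t)=\big(\min(t,t_0/2)/\varepsilon-1\big)_+^k,\qquad G(t)=\int_0^t2\zeta\zeta'\bar w ,
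$$
and continue both functions by constants to $\mathbb D\setminus\mathcal C$. Then $1+\zeta$ is comparable to $\eta^k$, and $|\zeta'|\le k\xi/\varepsilon$. The function $v=\zeta^2w-G$ vanishes near $\partial\mathbb D$, and
$$
\nabla v=\zeta^2\nabla w+2\zeta\zeta'\tilde w\nabla\psi.
$$

Test the equation with $v$. The convection term is $\int\operatorname{curl}\psi\cdot\nabla(\frac12\zeta^2w^2-Gw)=0$. Put $X=\|\zeta\nabla w\|$ and $Y=\|\zeta'\tilde w\|$. By (2.2), $\|\eta^{-k-1}v\|\le C\varepsilon(X+Y)$. Therefore
$$
X^2\le CXY+C\varepsilon^{-1}\|\eta^{k+1}f\|(X+Y).
$$
Estimating $Y$ by (2.11), we obtain
$$
\|\eta^k\nabla w\|\le C\|\eta^{k-1}\nabla w\|+C\varepsilon^{-1}\|\eta^{k+1}f\|,
$$
which completes the induction. $\square$

**Lemma 2.3.** *Let $\tilde a$ be a measurable function with $1/K_1\le\tilde a\le K_1$. If $w\in H^2\cap H_0^1$ satisfies $\tilde aw_s-\nu\Delta w=F$, then for $k\ge0$,*
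$$
N_k(w)\le C\big([F]_k+\varepsilon[\nabla w]_{k+1}\big).
$$

**Proof.** Since $\eta$ is radial and $w_s=0$ on $\partial\mathbb D$,
$$
-\int\eta^{2k}w_s\Delta w=\int w_s\nabla w\cdot\nabla\eta^{2k}.
$$
Multiplying the equation by $\eta^{2k}w_s$ therefore bounds $[w_s]_k$ by $C([F]_k+\varepsilon[\nabla w]_k)$. The equation gives the same bound for $\varepsilon^2[\Delta w]_k$.

Finally, sum the interior and boundary $H^2$ estimates over disks of radius comparable to $\varepsilon$, on each of which $\eta$ is comparable to a constant. This gives $\varepsilon^2[\nabla^2w]_k\le C(\varepsilon^2[\Delta w]_k+\varepsilon[\nabla w]_k)$. $\square$

From now on $K\ge3$ is fixed, and $I=[1/(2K),2K]$.

**Lemma 2.4.** *There is $\delta=\delta(\Omega,K)\in(0,\frac12)$ with the following property. Suppose that $\varepsilon\le\delta$, that $\omega\in H^1$ satisfies $\langle\omega\rangle\in I$ and $\varepsilon|\omega|_*\le\delta$, and that $\psi$ is as in Lemma 2.1. If $L_\psi w=f$ and $w|_{\partial\mathbb D}=h$, then*
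$$
N_k(w)\le C\big(\|h\|_B+[f]_{k+2}\big),\qquad0\le k\le4.
$$

**Proof.** Let $Ph$ be the harmonic extension of $h$. Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$, and put $H=\chi((1-r)/\varepsilon)Ph$. On every circle about the origin, $Ph$ and $\nabla Ph$ are bounded in $L^2$ by $C\|h\|_{H^1}$. Also $\|\nabla^2Ph\|\le C\|h\|_{H^{3/2}}$. Hence $N_{k+2}(H)\le C\|h\|_B$, and (2.4) and (2.6) give $[L_\psi H]_{k+2}\le C\|h\|_B$. Subtracting $H$, we may assume $h=0$, so that $w\in H^2\cap H_0^1$.

By (2.5), $\psi$ satisfies (2.10) for some $K_1(\Omega,K)$ when $\delta$ is small. Lemma 2.2 then gives $\varepsilon[\nabla w]_{k+1}\le C[f]_{k+2}$. By (2.4) and (2.6),
$$
\langle\omega\rangle aw_s-\nu\Delta w=F,\qquad[F]_k\le C[f]_{k+2}+C\delta N_k(w).
$$
Apply Lemma 2.3, and take $\delta$ small enough to absorb the last term. $\square$

## 3 Convergence rate analysis

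This section does not use the sign condition. We assume only that
$$
1+\|b\|_{C^2(\Gamma)}+\|\beta\|_{C^2(\Gamma)}\le KA,\qquad c_*\ge1/K, \tag{3.1}
$$
which implies $c_*\le K$. We put
$$
\lambda=A\sqrt\nu,
$$
so that $\varepsilon\le K\lambda$. All constants in this section depend only on $\Omega$ and $K$. In particular, $A$ may be large.

**Lemma 3.1.** *Assume (3.1) and $0<\rho A\le K$. There are constants $C_0,C_1\ge1$ such that the following statements hold for small $\lambda$.*

*(i) If $\omega\in H^1$, $\langle\omega\rangle\in I$ and $\varepsilon|\omega|_*\le\delta$, then $N_4(S(\omega))\le C_0A/2$.*

*(ii) On the set $\mathcal K=\{\omega\in H^1:\langle\omega\rangle\in I,\ |\omega|_*\le C_0A\}$,*
$$
\big|\langle S(\omega)\rangle-c_*-(1-\rho A)(\langle\omega\rangle-c_*)\big|\le C_1\lambda. \tag{3.2}
$$

*(iii) For $\omega_1,\omega_2\in\mathcal K$, put $x=\langle\omega_1-\omega_2\rangle$ and $y=|\omega_1-\omega_2|_*/A$. Define $x^+$ and $y^+$ in the same way from $S(\omega_1)-S(\omega_2)$. Then*
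$$
|x^+-(1-\rho A)x|\le C_1\lambda(|x|+y),\qquad y^+\le C_1(|x|+\lambda y). \tag{3.3}
$$

**Proof.** Let $\psi$ and $\theta$ be obtained from $\omega$ by Steps 1 and 2. Write $c=\langle\omega\rangle$ and $e=\psi_r(1,\cdot)+ca$. The boundary value of $\theta$ is
$$
h=b-c\tilde\beta a+\tilde\beta e .
$$
By (2.5) and (3.1), $\|h\|_B\le CA$. Since $S(\omega)-\theta$ is constant, Lemma 2.4 proves (i). We now require $C_0\lambda\le\delta$, so that (i) applies on $\mathcal K$.

Testing $L_\psi\theta=0$ with $\psi$ removes the convection term and gives $\int\nabla\theta\cdot\nabla\psi=0$. Integrating by parts, we find the exact identity
$$
\int_{\mathbb D}J\theta\omega=-\int_{\mathbb T}h\,\psi_r(1,s)\,ds. \tag{3.4}
$$
By (1.2), it can be written as $\langle\theta\rangle=c-A(c-c_*)+Q(\omega)$, where
$$
|\Omega|\,Q(\omega)=\int_{\mathbb T}\tilde\beta ae-\frac1c\int_{\mathbb T}he-\frac1c\int_{\mathbb D}J(\theta-\langle\theta\rangle)(\omega-c).
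$$
Consequently,
$$
\langle S(\omega)\rangle-c_*=(1-\rho A)(c-c_*)+\rho Q(\omega). \tag{3.5}
$$

For two elements of $\mathcal K$, the difference $w=\theta_1-\theta_2$ solves
$$
L_{\psi_1}w=-\operatorname{curl}(\psi_1-\psi_2)\cdot\nabla\theta_2,\qquad w|_{\partial\mathbb D}=\tilde\beta\,(\psi_1-\psi_2)_r .
$$
Apply (2.4), and Lemma 2.1 to $\omega_1-\omega_2$, and use $N_4(\theta_2)\le CA$. The source in the norm $[\cdot]_4$ and the boundary value in the norm $\|\cdot\|_B$ are then both at most $CA(|x|+\lambda y)$. Lemma 2.4 with $k=2$ gives the second inequality in (3.3).

Together with (2.5), these estimates give the following bounds, up to constants, for the factors in $Q$. Functions are measured in $L^2$.

| Factor | Size | Difference |
|---|---|---|
| $1/c$ | $1$ | $\lvert x\rvert$ |
| $e$ | $\lambda$ | $\lambda y$ |
| $h$ | $A$ | $A(\lvert x\rvert+\lambda y)$ |
| $\omega-c$ | $\varepsilon^{1/2}A$ | $\varepsilon^{1/2}Ay$ |
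| $\theta-\langle\theta\rangle$ | $\varepsilon^{1/2}A$ | $\varepsilon^{1/2}A(\lvert x\rvert+\lambda y)$ |

Thus $|Q|\le CA\lambda$ and $|Q(\omega_1)-Q(\omega_2)|\le CA\lambda(|x|+y)$. Since $\rho A\le K$, (3.5) gives (3.2) and the first inequality in (3.3). $\square$

**Theorem 3.1.** *Assume (3.1). There are $\lambda_0,C>0$, depending only on $\Omega$ and $K$, such that for $\lambda=A\sqrt\nu\le\lambda_0$ problem P has a solution $u$, with vorticity $\omega$, satisfying*
$$
\|u-c_*\operatorname{curl}T\|_{L^\infty(\Omega)}\le C\lambda .
$$
*This solution has the following properties.*

*(i) If $|1-\rho A|\le1-1/K$ and $\omega^0=c_*$, then $\omega^n\to\omega$ in $H^1$, and*
$$
\|u^n-u\|_{L^\infty(\Omega)}\le C\gamma^n,\qquad\gamma=|1-\rho A|+C\lambda^{1/2}\le1-\frac1{2K}.
$$

*(ii) If $2+1/K\le\rho A\le K$, then $\omega$ is an unstable fixed point of Algorithm 1.*

**Proof.** Equip $H^1$ with the equivalent norm
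$$
|||z|||=|\langle z\rangle|+\lambda^{1/2}|z|_*/A .
$$
Let $\rho$ be as in (i). By (3.3),
$$
|||S(\omega_1)-S(\omega_2)|||\le\gamma\,|||\omega_1-\omega_2|||\qquad\text{for all }\omega_1,\omega_2\in\mathcal K. \tag{3.6}
$$
By Lemma 3.1 (i) and (ii), for small $\lambda$ the map $S$ preserves the closed set $\{\omega\in\mathcal K:|\langle\omega\rangle-c_*|\le1/(2K)\}$. This set contains the constant $c_*$.

The contraction mapping theorem gives a fixed point $\omega$ and the convergence of $\omega^n$. By (3.6), $\omega$ is the only solution in $\mathcal K$, so it does not depend on $\rho$. The diameter of $\mathcal K$ is at most $C$. By (2.5), a vorticity $z$ induces a velocity of size at most $C|||z|||$. This proves (i).

Taking $\rho=1/A$ in (3.2) gives $|\langle\omega\rangle-c_*|\le C_1\lambda$. The bound on $u-c_*\operatorname{curl}T$ now follows from (2.5).

For (ii), start from $\omega^0=\omega+t$, where $t\ne0$ is an arbitrarily small constant. Apply (3.3) to $\omega^n$ and $\omega$. Initially $y=0$. If $y\le2C_1|x|$ and $\lambda$ is small, then
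$$
|x^+|\ge\Big(1+\frac1{2K}\Big)|x|,\qquad y^+\le2C_1|x^+|.
$$
So the error grows geometrically until $\omega^n$ leaves $\mathcal K$, which is a neighborhood of $\omega$. $\square$

## 4 Uniqueness of the solution to problem P and global convergence

We now take $\rho=1$ and assume (1.3). Constants depend only on $\Omega$, $m$, $M$, $\sigma$ and a bound for the $C^2$ norms of $b$ and $\beta$. The task is to show that every orbit enters $\mathcal K$, after a number of steps that does not depend on $\nu$.

Given $\omega^0\in L^\infty$, let $d_n$ be the essential supremum of the distance from $\omega^n(x)$ to $[m,M]$. Let $n_0$ be the least integer $n\ge1$ with $\sigma^nd_0\le m/2$.

**Lemma 4.1.** *For small $\varepsilon$, we have $m/2\le\omega^n\le2M$ for all $n\ge n_0$, and*
$$
|\omega^{n_0+2}|_*\le C\varepsilon^{-1/2}.
$$

**Proof.** By comparison, $(m-d_n)T\le\psi^n\le(M+d_n)T$. Hence $-\partial_{\mathbf n}\psi^n/q$ takes values in $[m-d_n,M+d_n]$. By (1.3), the boundary values of $\omega^{n+1}$ lie within $\sigma d_n$ of $[m,M]$. The maximum principle gives $d_{n+1}\le\sigma d_n$, which proves the first assertion.

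Let $n\ge n_0$, and write $\psi=\psi^n$ and $\theta=\omega^{n+1}$. Then
$$
\|\psi\|_{C^{1,3/4}}\le C\|\psi\|_{W^{2,8}}\le C,\qquad\tilde a:=-\psi_r(1,\cdot)\ge ma/2 .
$$
Thus (2.10) holds with a uniform constant $K_1$.

Extend $b$ and $\tilde\beta$ to $C^2(\overline{\mathbb D})$, and put $H_0=b+\tilde\beta\,x\cdot\nabla\psi$. This function has the boundary values of $\theta$, and $\|H_0\|_{W^{1,8}}\le C$. Testing $L_\psi\theta=0$ with the bounded function $\theta-H_0$ gives
$$
\nu\|\nabla\theta\|^2=\nu\int\nabla\theta\cdot\nabla H_0-\int(\theta-H_0)\operatorname{curl}\psi\cdot\nabla H_0 .
$$
Hence $\|\nabla\omega^{n+1}\|\le C/\varepsilon$ for all $n\ge n_0$.

Now take $n=n_0+1$. The last bound gives $\|\psi\|_{H^3}+\|\nabla^2H_0\|\le C/\varepsilon$. Put $H=\chi((1-r)/\varepsilon)H_0$. Its support has area $O(\varepsilon)$, and $\eta\le2$ there. By Hölder's inequality, for each $k\ge0$,
$$
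\varepsilon[\nabla H]_k+\varepsilon^2[\nabla^2H]_k\le C,\qquad[H_s]_k\le C\varepsilon^{-1/8}.
$$
By (2.3) with $\vartheta=\frac34$, it follows that $[L_\psi H]_4\le C\varepsilon^{-1/4}$.

Lemma 2.2, applied to $w=\theta-H\in H^2\cap H_0^1$, gives $\varepsilon[\nabla w]_3\le C\varepsilon^{-1/4}$. Using (2.3) again,
$$
[\tilde aw_s-\nu\Delta w]_2\le[L_\psi H]_2+C\varepsilon^{3/4}[\nabla w]_3\le C\varepsilon^{-1/2}.
$$
Lemma 2.3 yields $|w|_*\le C\varepsilon^{-1/2}$. The same bound therefore holds for $\theta=\omega^{n_0+2}$. $\square$

**Theorem 4.1.** *Assume (1.3). There are $\nu_0,C>0$ such that, for every $0<\nu\le\nu_0$, problem P has exactly one solution. For every $\omega^0\in L^\infty(\Omega)$, Algorithm 1 with $\rho=1$ satisfies $\omega^n\to\omega$ in $H^1$, and*
$$
\|u^n-u\|_{L^\infty(\Omega)}\le C\gamma^{\,n-n_0-3}\quad(n\ge n_0+3),\qquad\gamma=|1-A|+C\nu^{1/4}\le\frac{1+\sigma}2 .
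$$
*The constants $\nu_0$ and $C$ do not depend on $\omega^0$, and $n_0$ does not depend on $\nu$.*

**Proof.** By (1.2), $|1-A|\le\sigma$. Averaging (1.3) with the weight $q$ shows that the map $t\mapsto t-A(t-c_*)$ sends $[m,M]$ into itself. Hence $c_*\in[m,M]$. We can therefore fix $K$ so that (3.1) holds, $\sigma\le1-1/K$ and $[m/2,2M]\subset I$. For small $\nu$, Theorem 3.1 provides a solution $\omega\in\mathcal K$.

By Lemma 4.1, $\langle\omega^n\rangle\in I$ for all $n\ge n_0$, and $\varepsilon|\omega^{n_0+2}|_*\le C\varepsilon^{1/2}\le\delta$ for small $\nu$. Lemma 3.1 (i) and induction show that $\omega^n\in\mathcal K$ for all $n\ge n_0+3$. The convergence estimate now follows from (3.6) and (2.5).

Finally, the vorticity of any solution of problem P is a bounded fixed point of $S$. Its orbit is constant and converges to $\omega$, so it equals $\omega$. $\square$

## 5 Some applications

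### 5.1 Prescribed wall vorticity

Let $\alpha=2\kappa$. Then $\beta=0$, $\sigma=0$, $A=1$ and $n_0=1$.

**Corollary 5.1.** *Let $\alpha=2\kappa$ and $\rho=1$.*

*(i) For every smooth $b>0$ and all small $\nu$, problem P has exactly one solution. Uniformly over all $\omega^0\in L^\infty$,*
$$
\|u^n-u\|_{L^\infty(\Omega)}\le C\,(C\nu^{1/4})^{n-4},\qquad n\ge4.
$$

*(ii) There is $\delta_1(\Omega)>0$ such that, if $\|b-1\|_{C^2}\le\delta_1$, then uniqueness and convergence from every $\omega^0\in L^\infty$ hold for every $\nu>0$.*

**Proof.** Part (i) is a case of Theorem 4.1.

For (ii), a single $\nu_0$ serves all $b$ with $\|b-1\|_{C^2}\le\frac12$, so let $\nu\ge\nu_0$. By the maximum principle, $S$ takes values in the set $\{|\omega-1|\le\delta_1\}$, which is closed in $L^2$. Testing the equation for $\theta_1-\theta_2$ with that difference gives
$$
\nu\|\nabla(\theta_1-\theta_2)\|\le\|\theta_2-1\|_{L^\infty}\|\nabla(\psi_1-\psi_2)\|\le C\delta_1\|\omega_1-\omega_2\|.
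$$
Thus $S$ is an $L^2$ contraction on this set once $\delta_1/\nu_0$ is small. $\square$

### 5.2 The lid-driven cavity with slip

Let $\alpha\ge1$ be constant and $b=\alpha g$, where $\int_\Gamma gq>0$. This includes every smooth, nonzero $g\ge0$ supported on a lid.

The field $U=\operatorname{curl}T$ has unit vorticity, so $\Delta U=0$. Integration by parts gives
$$
|\Omega|A=\frac12\int_\Omega|\nabla U+\nabla U^T|^2+\alpha\int_\Gamma q^2 .
$$
Hence $A$ is comparable to $\alpha$, and (3.1) holds with $K$ independent of $\alpha$. Theorem 3.1 gives the following result.

**Corollary 5.2.** *In this setting there is $C=C(\Omega,g)$ such that, whenever the slip length satisfies $1/\alpha\ge C\sqrt\nu$, Algorithm 1 with $\rho=1/A$ and $\omega^0=c_*$ converges to a solution of problem P. Its contraction number is $O((\alpha^2\nu)^{1/4})$.*

The scale $\sqrt\nu$ is the critical slip length of boundary layer theory (cf. [19]).

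**Remark 5.1.** In the unit disk with constant $\alpha>0$, we have $A=\alpha/2$ and $\sigma=|1-\alpha/2|$. Theorem 4.1 applies to every wall speed $g>0$ if $\alpha\le2$. For fixed $\alpha>4$ and small $\nu$, Theorem 3.1 (ii) shows that the unrelaxed iteration is unstable, even for constant $g>0$. So the threshold $\sigma<1$ for stable convergence cannot be raised, and Step 3 is needed for small slip lengths.

### 5.3 Sharpness of the rate

**Proposition 5.1.** *Let $\Omega=\mathbb D$, $\alpha=2$, $b=2+\cos s$ and $\rho=1$. As $\nu\to0$, the derivative of $S$ at the solution has eigenvalues*
$$
\pm i\,2^{-9/4}\nu^{1/4}(1+o(1)).
$$

**Proof.** The operator in Step 2 is invertible and depends affinely and continuously on $\omega$, so $S$ is smooth on $H^1$. Split $H^1$ into the constants and the functions of mean zero, the latter normed by $|\cdot|_*$. By (3.3), the blocks $S_{11}$, $S_{12}$ and $S_{22}$ of $S'(\omega)$ are $O(\varepsilon)$, and $S_{21}=O(1)$.

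For complex $z$ with $|z|$ comparable to $\varepsilon^{1/2}$, the eigenvalue equation is
$$
0=z\big(z-S_{11}-S_{12}(z-S_{22})^{-1}S_{21}\big)=z^2-S_{12}S_{21}+O(\varepsilon^{3/2}).
$$
By Rouché's theorem, it suffices to show that $S_{12}S_{21}=-2^{-9/2}\varepsilon+O(\varepsilon^2)$.

Put $d=1-r$ and $\mu=e^{i\pi/4}/\varepsilon$. Let $\chi_1(r)$ be a fixed smooth cutoff that equals one near $r=1$ and vanishes near $r=0$. Define
$$
\Theta=\chi_1\operatorname{Re}e^{is-\mu d},\qquad V=-\tfrac14\chi_1\operatorname{Re}\big(\mu d\,e^{is-\mu d}\big).
$$
Where $\chi_1=1$, these satisfy $\Theta_s-\nu\Theta_{rr}=0$ and $V_s-\nu V_{rr}=-\frac12\Theta_s$. In the disk, $\operatorname{curl}T\cdot\nabla=\frac12\partial_s$, and $\langle\omega\rangle=2+O(\varepsilon)$. So (2.6) gives
$$
[L_\psi\Theta]_6+[L_\psi V+\tfrac12\Theta_s]_4\le C\varepsilon .
$$

The function $v=S'(\omega)1$ solves $L_\psi v=-\frac12\omega_s$ with zero boundary values. Lemma 2.4 yields first $N_4(\omega-2-\Theta)\le C\varepsilon$, and then $N_2(v-V)\le C\varepsilon$. Since $V$ has mean zero, $S_{12}S_{21}=S_{12}V+O(\varepsilon^2)$.

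In the present case, (3.4) reads $\int\omega\,(S(\omega)-2-r\cos s)=0$ for every $\omega\in H^1$. Differentiate this identity at the solution in the direction $V$. Using (2.5) and $|S_{22}V|_*\le C\varepsilon$, we obtain
$$
2\pi S_{12}V=\int_{\mathbb D}V(r\cos s-\Theta)+O(\varepsilon^2)
=-\frac\pi4\operatorname{Re}\Big(\frac1\mu-\frac{\mu}{(\mu+\bar\mu)^2}\Big)+O(\varepsilon^2).
$$
The right-hand side equals $-\pi\varepsilon/(8\sqrt2)+O(\varepsilon^2)$, as required. $\square$

## 6 Conclusions

For smooth, simply connected plane cavities with Navier slip, the sign condition (1.3) can replace the small data condition at large Reynolds numbers. It gives uniqueness among all solutions, and global convergence of an iteration that solves no saddle-point system. For positive prescribed wall vorticity, the contraction number is $O(\nu^{1/4})$, and this exponent is sharp. For data with a nonzero weighted mean, relaxing the mean vorticity gives convergence from an explicit initial guess when $A\sqrt\nu$ is small.

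We have not treated no-slip walls, corners, finite element discretization, or the Arrow-Hurwicz method in velocity-pressure variables. In particular, the no-slip square cavity computed in [5] lies outside these theorems. We also leave open whether uniqueness holds for data that satisfy (3.1) but not (1.3).
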